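# A Quadratic Lower Bound for Switching Pure Pursuit by a Ring of Pursuers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini and Garulli showed that pure pursuit and fixed-point pursuit capture a surrounded, equally fast evader, provided that the pursuers switch to a two-pursuer game when a geometric condition is met. This paper bounds the worst-case duration of such strategies. Let $p$ pursuers with capture radius $r$ be placed regularly along a fixed smooth closed curve, star-shaped about the evader and scaled to size $R$. Switching pure pursuit is shown to need a time of order $R^2/r$ for every $p\le cR/r$, and at most $2R$ for $p\ge CR/r$, where $c$ and $C$ depend only on the curve. Hence, additional pursuers gain at most a constant factor until their spacing is comparable to the capture radius. In contrast, from a regular polygon centered at the evader, with $r\le R/2$, the best strategy that is open-loop until the switch takes a time of order $R+R^2/(p^2r)$, and the centroid strategy attains this order.

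**Keywords:** Pursuit-evasion games; pure pursuit; switching strategies; lower bounds.

## 1 Introduction

An evader surrounded by pursuers of its own speed can be captured in the plane [3]. For a formation of given shape and size $R$, strategies that preserve the lines of sight do so in a time proportional to $R$, however small the capture radius is. The three-pursuer case is analyzed in [4], and a discrete-time game with several simultaneous captors in [5]. Two pursuers need a positive capture radius $r$, and their minimum-time game is solved in [2].

Casini and Garulli [1] found a condition under which the two-pursuer solution is optimal for a whole team. They used it to repair two simple laws that may otherwise fail: pure pursuit, in which every pursuer heads for the evader, and fixed-point pursuit, in which all head for one point. They prove that the resulting switching strategies win and assess them by simulation, but give no bound on the capture time. Patra et al. [6] bound the capture time of a related scheme, which uses pure pursuit while the evader is inside the convex hull, but they require a strictly slower evader.

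This paper asks how fast the switching strategies are, and how much a larger team helps. The main contribution is an evasive maneuver against a ring of pure pursuers. An evader running straight from the center of a regular $p$-gon keeps a clearance of order only $R/p^2$. The maneuver keeps a clearance of order $R/p$, which is the best possible order. Moreover, it crosses the ring *without triggering the switch*. When the switch finally occurs, the two pursuers involved are at a distance of order $R$, and they need a time of order $R^2/r$. A matching upper bound is given.

The second contribution is a lower bound for all strategies that are open-loop until the switch. It shows that, from a regular polygon, the centroid strategy of [1] is optimal in this class up to a constant factor. Together, the results show that heading for the evader can be slower than ignoring its motion by a factor of order $R/r$.

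Two known ideas are used. The first integral of pure pursuit against a straight evader belongs to the classical theory of pursuit curves [7]. The area argument for open-loop strategies is a continuous version of the isoperimetric method for offline searchers; see [8, 9].

Section 2 recalls the game and the switching rule. Section 3 estimates the time left after a switch. The main results are in Section 4, and they are compared in Section 5. Section 6 concludes. The maneuver is constructed in the Appendix.

### 1.1 Notation and definitions

The transpose of $V$ is $V'$, its Euclidean norm is $\|V\|$, and its coordinates are $V^x,V^y$. We set $e(\theta)=[\cos\theta,\sin\theta]'$. The closed disc with center $Q$ and radius $\rho$ is $\mathcal C(Q,\rho)$. The letters $c,C$ denote positive constants, which may change from line to line and never depend on $p$, $R$ or $r$.

## 2 Multi-pursuer single-evader game

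An evader $E$ and $p\ge3$ pursuers $P_k$ move in the plane with speed at most $1$. Write
$$P_k-E=\delta_k\,e(\beta_k),$$
so that $\delta_k$ is the distance of $P_k$ from the evader and $\beta_k$ is its *bearing*. Initially $\delta_k>r$ for all $k$, and capture occurs when some $\delta_k$ reaches $r$. The convex hull of the pursuers is $\mathcal P$. The *worst-case capture time* of a pursuit strategy is the supremum of the capture time over all evader trajectories.

### 2.1 Switching to the two-pursuer game

Let $\mathcal D_{ij}$ be the interior of the convex hull of $\mathcal C(P_i,r)\cup\mathcal C(P_j,r)$. For an uncaptured $E\in\mathcal D_{ij}$, take coordinates in which $P_i=[-\ell,0]'$, $P_j=[\ell,0]'$ and $E=[x,y]'$, and set
$$T_{ij}=\frac{\sigma r+|y|\sqrt{\sigma^2-4x^2(r^2-y^2)}}{2(r^2-y^2)},\qquad \sigma=\ell^2-x^2+y^2-r^2. \tag{1}$$
The optimal capture point $H_{ij}$ of the two-pursuer game is at distance $T_{ij}$ from $E$ and $T_{ij}+r$ from $P_i$ and $P_j$. The *switching condition* is
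$$E\in\mathcal D_{ij},\qquad \|H_{ij}-P_k\|\ge T_{ij}+r\quad\text{for all }k. \tag{2}$$
The following facts are Proposition 2 and Theorems 2 and 4 of [1]. The first comes from [2].

**Proposition 1.** *Suppose that the evader has not been captured.*

i) *If $E\in\mathcal D_{ij}$, then $P_i$ and $P_j$ can guarantee capture within time $T_{ij}$.*

ii) *If (2) holds, an evader running straight to $H_{ij}$ survives for a time at least $T_{ij}$, whatever the $p$ pursuers do.*

iii) *If $E\in\partial\mathcal P$, then (2) holds for some pair.*

A *switching strategy* follows an initial law until (2) holds, and then lets that pair play the two-pursuer strategy. In *pure pursuit* the initial law is $\dot P_k=-e(\beta_k)$. The initial law is called *open-loop* if the pursuers' trajectories are fixed at time $0$. They may depend on $r$ and on the whole initial state. This class includes the fixed-point strategies of [1] with speeds chosen in advance.

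## 3 Capture time after a switch

The first lemma relates $T_{ij}$ to the distances of the two pursuers.

**Lemma 1.** *If $E\in\mathcal D_{ij}$ is uncaptured, then*
$$T_{ij}\ge\frac{\sqrt{(\delta_i^2-r^2)(\delta_j^2-r^2)}}{2r},\qquad 
\angle P_iEP_j\ge\pi-\arcsin\frac r{\delta_i}-\arcsin\frac r{\delta_j}.$$
*If $E$ lies on the segment $P_iP_j$, then $T_{ij}\le\|P_i-P_j\|^2/(8r)$.*

*Proof.* One has $|x|<\ell$, $|y|<r$ and $(\ell\pm x)^2>r^2-y^2$. Hence $\sigma>0$, and (1) gives $T_{ij}\ge\sigma/(2r)$. The first bound follows from the identity
$$\sigma^2=(\delta_i^2-r^2)(\delta_j^2-r^2)+4x^2(r^2-y^2).$$
The angles of the triangle at $P_i$ and $P_j$ are $\arcsin(|y|/\delta_i)$ and $\arcsin(|y|/\delta_j)$, which gives the second. If $y=0$, then $T_{ij}=\sigma/(2r)\le\ell^2/(2r)$. ∎

Let $L\in(0,\infty]$ be the supremum of $\|Q-E\|$ over the evader's Voronoi cell $\{Q:\|Q-E\|\le\|Q-P_k\|\text{ for all }k\}$. The next lemma will be used to rule out a switch.

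**Lemma 2.**

i) *If (2) holds and $\delta_i,\delta_j\ge2r$, then $3\delta_i\delta_j/(8r)\le T_{ij}\le L$.*

ii) *Let $b_1,\dots,b_n\in\mathbb R$ be bearings of pursuers within distance $\Delta$ of $E$, and let $b_{n+1}=b_1+2\pi$. If $|b_{l+1}-b_l|\le\pi-\mu$ for all $l$, with $\mu>0$, then $L\le2\Delta/\mu$.*

*Proof.* By (2), $H_{ij}$ belongs to the Voronoi cell, so $T_{ij}\le L$. The other inequality in i) follows from Lemma 1.

For ii), let $E+T\nu$ be in the cell, with $\|\nu\|=1$ and $T\ge0$. One of the listed pursuers has $\nu'e(\beta_k)\ge\sin(\mu/2)$. Membership in the cell gives $2T\nu'e(\beta_k)\le\delta_k$. Hence $T\le\Delta/(2\sin(\mu/2))\le2\Delta/\mu$. ∎

For upper bounds, it is enough to examine the moment at which the evader reaches $\partial\mathcal P$.

**Lemma 3.** *Suppose that, under an initial law, every evader is captured or reaches $\partial\mathcal P$ by time $\tau$. Suppose also that an uncaptured evader first reaches $\partial\mathcal P$ on a segment of length at most $\Delta$ joining two pursuers. Then the switching strategy captures by time $\tau+\Delta^2/(8r)$. If no evader reaches $\partial\mathcal P$ uncaptured, it captures by time $\tau$.*

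*Proof.* Consider the auxiliary strategy that keeps the initial law until $E\in\partial\mathcal P$, and then uses the endpoints of that segment. By Lemma 1 it satisfies the claimed bound $\bar T$.

By Proposition 1 iii), the two strategies coincide until capture or until the switching strategy switches, say at time $t$ with the pair $i,j$. By Proposition 1 ii), the evader could then survive the auxiliary strategy until $t+T_{ij}$. Therefore $t+T_{ij}\le\bar T$. ∎

## 4 Bounds for switching pursuit strategies

**Definition 1.** A *ring* is a $C^1$ curve $\Gamma:\mathbb R/\mathbb Z\to\mathbb R^2\setminus\{0\}$ with $\max\|\Gamma\|=1$, whose polar angle has positive derivative and increases by $2\pi$ over one period. The pursuers *start on $\Gamma$ at scale $R$* if $P_k(0)=E(0)+R\,\Gamma(k/p)$ for all $k$.

The regular polygon centered at the evader corresponds to $\Gamma(u)=e(2\pi u)$.

Let $T_{\rm PP}$ be the worst-case capture time of switching pure pursuit. Under pure pursuit the distances between pursuers never increase, because
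$$\tfrac{d}{dt}\|P_i-P_j\|^2=-2(\delta_i+\delta_j)\big(1-\cos(\beta_i-\beta_j)\big)\le0. \tag{3}$$

**Theorem 1.** *Let the pursuers start on a ring $\Gamma$ at scale $R$. If $E(0)\in\mathcal P$, then*
$$T_{\rm PP}\le 2R+\frac{R^2}{2r}.$$
*If $p\ge (R/r)\max\|d\Gamma/du\|$, then $T_{\rm PP}\le2R$, and the same bound holds without switching.*

*Proof.* Suppose that $E\in\mathcal P$, and let $P_i,P_j$ realize the diameter $\Delta$ of $\mathcal P$. Then $\delta_i,\delta_j\le\Delta$, so the angles $A_i,A_j$ of the triangle $P_iEP_j$ at the two pursuers are at most $\pi/2$. Since $\Delta=\delta_i\cos A_i+\delta_j\cos A_j$, one gets
$$\tfrac d{dt}\|P_i-P_j\|=-(\cos A_i+\cos A_j)\le-1.$$
The diameter is initially at most $2R$. Thus the evader is captured or reaches $\partial\mathcal P$ by time $2R$, and Lemma 3 gives the first bound.

Under the second hypothesis, the arc of the ring from $P_k(0)$ to $P_{k+1}(0)$ and its chord both lie in $\mathcal C(P_k(0),r)$, which does not contain $E(0)$. Hence the closed polygon $P_1\cdots P_p$ initially winds once around the evader. By (3) its sides stay of length at most $r$, so an uncaptured evader never meets it. The winding number is preserved, and the evader stays in the interior of $\mathcal P$. It is therefore captured by time $2R$, and Lemma 3 applies again. ∎

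The main result shows that both parts of Theorem 1 are sharp up to constants.

**Theorem 2.** *For every ring $\Gamma$ there is $c>0$ with the following property. If the pursuers start on $\Gamma$ at scale $R$ and $3\le p\le cR/r$, then*
$$T_{\rm PP}\ge c\,\frac{R^2}{r}.$$
*In the same range, the evader can avoid capture forever against pure pursuit without switching.*

*Proof.* See Appendix. ∎

The idea is as follows. The evader runs almost directly at one pursuer, chosen where the ring is oblique to the line of sight. The neighbors of this pursuer then line up and arrive one at a time, at intervals of order $R/p$. The evader crosses the line between two arrivals. It also bends its approach slightly. This keeps it surrounded by nearby pursuers at every intermediate length scale, so that Lemma 2 excludes the switch.

The proof uses the following form of the dynamics. If $\dot E=e(\theta)$ and $\psi_k=\beta_k-\theta$, pure pursuit gives
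$$\dot\delta_k=-1-\cos\psi_k,\qquad \dot\beta_k=\frac{\sin\psi_k}{\delta_k}. \tag{4}$$
Set $X_k=\sqrt{\delta_k}\cos(\psi_k/2)$ and $Y_k=\sqrt{\delta_k}\sin(\psi_k/2)$. Then (4) yields
$$dY_k=-\tfrac12X_k\,d\theta. \tag{5}$$
This also holds across a jump of $\theta$, regarded as a rotation that takes no time. On a straight run, $Y_k$ is constant, $\delta_k\ge Y_k^2$, and the angle between $e(\theta)$ and $e(\beta_k)$ is nondecreasing.

Open-loop initial laws depend on $p$ in a different way.

**Theorem 3.** *If all pursuers start at distance at least $R$ from the evader, every switching strategy with an open-loop initial law has worst-case capture time at least*
$$\max\Big\{R-r,\ \frac{R^2}{2(2p+1)^2r}-\frac r2\Big\}.$$
*If they start at the vertices of a regular polygon of circumradius $R$ centered at the evader, the switching centroid strategy, in which they move to the center at unit speed, captures by time*
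$$R+\frac{R^2}{2r}\tan^2\frac{\pi}{2p}\ \le\ R+\frac{3R^2}{2p^2r}.$$

*Proof.* A motionless evader survives until $R-r$. For the second lower bound, set $\delta=R/(2p+1)$ and $\rho=p\delta$. We may assume $\delta>r$. Fix $0<h<\delta-r$, and let $t_n=\rho+nh$.

Every point of $S_0=\mathcal C(E(0),\rho)$ can be reached at time $t_0$ with clearance at least $R-2\rho=\delta$. Obtain $S_{n+1}$ from $S_n+\mathcal C(0,h)$ by removing the open discs of radius $\delta$ around the planned positions $P_k(t_{n+1})$.

The set $S_n+\mathcal C(0,h)$ already misses the open disc of radius $\delta-h$ around $P_k(t_n)$, and that disc is contained in the one removed. So each pursuer removes an area of at most $2\pi\delta h$. If $S_n$ has area at least $\pi\rho^2$, the Brunn–Minkowski inequality gives
$$\operatorname{area}(S_{n+1})\ge\pi(\rho+h)^2-2\pi p\delta h\ge\pi\rho^2.$$
Hence no $S_n$ is empty. Since $\delta_k$ is 2-Lipschitz, on any finite horizon some evader path keeps clearance $\delta-h$. If a switch occurs along this path, Lemma 1 and Proposition 1 ii) give the evader a further time of at least $((\delta-h)^2-r^2)/(2r)$. Let the horizon tend to infinity and $h$ to zero.

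Under the centroid law, $\mathcal P$ is a regular polygon of circumradius $R-t$, which collapses at time $R$. The evader can be on its boundary only if $t\ge(R-t)\cos(\pi/p)$. At such a time the sides have length at most $2R\tan(\pi/(2p))$. Lemma 3 completes the proof. ∎

## 5 Examples

In both examples the pursuers start at the vertices of a regular polygon of circumradius $R\ge2r$, centered at the evader.

**Example 1.** Let the evader run straight at full speed against pure pursuit. Some pursuer has $|\psi_k(0)|\le\pi/p$. By (4) and (5), its distance decreases to $Y_k^2\le R\sin^2(\pi/(2p))$. Thus every straight evader is captured, even without switching, once $p>(\pi/2)\sqrt{R/r}$. By Theorem 2, a maneuvering evader escapes from a number of pursuers of order $R/r$. Tests against straight evaders therefore miss the worst case over a wide range of $p$.

**Example 2.** Theorems 1–3 give the following orders for the worst-case capture time, when $R/r$ is large.

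| Number of pursuers | Switching pure pursuit | Switching centroid, and best open-loop initial law |
|---|---|---|
| $3\le p\le\sqrt{R/r}$ | $R^2/r$ | $R^2/(p^2r)$ |
| $\sqrt{R/r}\le p\le cR/r$ | $R^2/r$ | $R$ |
| $p\ge 2\pi R/r$ | $R$ | $R$ |

In the middle range the centroid strategy captures by time $5R/2$, while pure pursuit is slower by a factor of order $R/r$. No larger order is possible, by Theorem 1 and the lower bound $R-r$ that holds for every strategy.

## 6 Conclusions

The switching rule makes pure pursuit a winning strategy, but from a ring its worst-case capture time stays of order $R^2/r$ until the spacing is of order $r$. From a regular polygon, an open-loop initial law reduces the quadratic term by a factor of order $p^2$, and no open-loop law does better.

The constants in Theorem 2 have not been optimized, and the transition between $p=cR/r$ and $p=CR/r$ is not described. It also remains open whether some formation other than a ring, at distance at least $R$ from the evader, allows $o(R/r)$ pure pursuers to capture without switching.

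## Appendix

### Proof of Theorem 2

By scaling, let $R=1$. Constants may depend on $\Gamma$. We construct an evader trajectory that does not depend on $r$. The pursuers use pure pursuit throughout, and capture and switching are considered only in the last step.

It suffices to treat large $p$. Indeed, some direction makes an angle of at least $\pi/p$ with all the bearings. For bounded $p$, a straight run in that direction keeps every $\delta_k\ge c$ by (5), and Lemma 1 and Proposition 1 ii) give the result.

The construction uses a small parameter $\varepsilon$, depending only on $\Gamma$, and $p$ is taken large in terms of $\Gamma$ and $\varepsilon$. **Until $\varepsilon$ is fixed in the proof of Lemma 7, the constants $c,C$ do not depend on it.**

#### The evader's trajectory

*Preparation.* If $\|\Gamma\|$ is not constant, this leg is omitted. Otherwise, the evader runs straight for a fixed short time $t_0\le1/4$. The pursuit flow is $C^1$-close to the identity near the circle, so it maps $\Gamma$ to another ring about the evader. On this ring the distance is not constant: it is $1-2t_0$ straight ahead and $1$ straight behind. All distances stay at least $1/2$ during this leg.

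The ring now has a parameter interval on which the distance from the evader has negative derivative. Choose a pursuer nearest to the middle of this interval and call it $P_0$. Relabel the pursuers counterclockwise by $-p/2<k\le p/2$, and set
$$D_k=|k|/p,\qquad w_k=P_k-P_0,\qquad \gamma_k=\beta_k-\beta_0 .$$
There is a constant $K\ge1$ such that, at this moment, $1/K\le\delta_k\le1$, consecutive bearings differ by an amount in $[1/(Kp),K/p]$, and
$$\|w_k\|\le KD_k. \tag{6}$$
By (3), inequality (6) holds at all later times. Since $w_k'e(\beta_0)=\delta_k-\delta_0+O(D_k^2)$, there is a constant $0<m\le1/(4K)$ such that, at this moment,
$$-\operatorname{sign}(k)\,w_k'e(\beta_0)\ge2mD_k\qquad\text{if }0<D_k\le m. \tag{7}$$
A pursuer with $0<D_k\le m$ is called *left* if $k>0$ and *right* if $k<0$. A pursuer with $D_k>m$ is called *outer*. Define
$$\eta=\frac m{20K},\qquad g=\frac m{2p},\qquad \alpha(x)=\varepsilon\Big(\frac gx\Big)^{1/8}.$$
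For every $x\in[g,m/2]$ there are a left and a right pursuer with $x\le D_k\le Cx$.

*Approach.* Write $d=\delta_0$ and $\varphi=\beta_0$. The evader uses the heading $\theta=\varphi-\alpha(d)$ until $d=g$. Let $t(x)$ be the time at which $d=x$. By (4), with $\alpha=\alpha(d)$,
$$\dot d=-1-\cos\alpha\in[-2,-1],\qquad \dot\varphi=\frac{\sin\alpha}{d}.$$
We may therefore orient the axes so that $\varphi=\int_d^\infty\tan(\alpha(x)/2)\,dx/x$ throughout the approach. For small $\varepsilon$, this gives
$$4\alpha\le\varphi\le5\alpha,\qquad 3\alpha\le\theta\le4\alpha,\qquad 0<3\dot\alpha\le\dot\theta\le\alpha/d,\qquad \alpha\le\varepsilon. \tag{8}$$
By (6) and (7), at the start of the approach the left and right pursuers satisfy
$$-\operatorname{sign}(k)\,w_k^x\ge\tfrac32mD_k. \tag{9}$$

*Exit.* At time $t(g)$ the evader increases $\theta$ by $\eta/4$, and then runs straight forever.

From now on, only times from the start of the approach onward are considered. Over this period $\theta$ is nondecreasing, and its total increase is at most $4\varepsilon+\eta/4\le\eta/2$.

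#### Positions of the pursuers

**Lemma 4.** *If $\eta\le\psi_k(t_1)\le2\pi-\eta$, then for $t\ge t_1$*
$$\min\{\psi_k(t_1),\pi\}-\eta/2\le\psi_k(t)\le\max\{\psi_k(t_1),\pi\},\qquad \delta_k(t)\ge Y_k(t_1)^2/8.$$
*If moreover $\psi_k(t_1)\le\pi$, then $Y_k$ is nonincreasing.*

*Proof.* By (4), $\psi_k+\theta$ is nondecreasing while $\psi_k\in(0,\pi]$, and $\psi_k$ is nonincreasing while $\psi_k\in[\pi,2\pi)$. This proves the angular bounds. By (5),
$$d\ln Y_k=-\tfrac12\cot(\psi_k/2)\,d\theta\ge-\tfrac2\eta\,d\theta .$$
Thus $\ln Y_k$ drops by at most $1$, and the distance bound follows from $\delta_k\ge Y_k^2$. If $\psi_k\le\pi$, then $X_k\ge0$, and (5) gives the last claim. ∎

The bearing of an outer pursuer starts at an angular distance of at least $m/K=20\eta$ from $\varphi$. By Lemma 4, *an outer pursuer always stays at a distance of at least $c$, and at an angle of at least $\eta/2$ from the heading.*

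For the other pursuers we use the identity
$$\dot w_k=e(\varphi)-e(\beta_k)=2\sin(\gamma_k/2)\,[\sin\omega_k,\,-\cos\omega_k]',\qquad \omega_k=\frac{\varphi+\beta_k}2. \tag{10}$$

**Lemma 5.** *Let $P_k$ be a right pursuer and $D=D_k$. During the approach,*
$$\delta_k\ge d+mD/2,\qquad -\pi/2<\beta_k<\varphi,\qquad \sin\beta_k\ge-C\sqrt D .$$
*At time $t(g)$,*
$$\delta_k\sin\beta_k\ge c\,\alpha(D)D-CD^{3/2}. \tag{11}$$
*During the exit, $\psi_k,\psi_0\in[-\pi,-\eta/8]$, $\delta_k\ge cD$ and $\delta_0\ge cg$.*

*Proof.* At the start of the approach, $w_k^x>mD$ and $\gamma_k<0$. As long as both inequalities hold,
$$\delta_k-d\ge w_k'e(\varphi)\ge mD-5\varepsilon KD\ge mD/2.$$
Also, $P_k$ has a larger abscissa than $E$, so $\beta_k>-\pi/2$ and $-\pi/4<\omega_k\le5\varepsilon$. By (10), $\dot w_k^y\ge0$ and $\dot w_k^x\ge-\tan(5\varepsilon)\,\dot w_k^y$. By (6), $w_k^y$ changes by at most $2KD$. Hence (9) gives $w_k^x\ge\frac54mD$ for small $\varepsilon$.

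Moreover, $\gamma_k$ cannot reach zero from below, since there $\dot\gamma_k=(1/\delta_k-1/d)\sin\alpha<0$. So both inequalities hold throughout the approach.

Let $y=w_k^y$. Since $\delta_k\sin\beta_k=d\sin\varphi+y\ge y$, equation (10) gives
$$\dot y=-\frac y{\delta_k}+\frac{\delta_k-d}{\delta_k}\sin\varphi. \tag{12}$$
The last term is nonnegative. From $\delta_k\le d+KD$ and $|\dot d|\le2$, the damping factor since the start of the approach satisfies
$$\exp\Big(-\int\frac{dt}{\delta_k}\Big)\le C\sqrt{d+D}.$$
The initial value of $y$ thus contributes at least $-CD\sqrt{d+D}$ to the solution of (12). Dividing by $\delta_k\ge c(d+D)$ gives $\sin\beta_k\ge-C\sqrt D$.

On $[t(2D),t(D)]$, an interval of length at least $D/2$, the last term of (12) is at least $c\alpha(D)$. On $[t(2D),t(g)]$ one has $\int dt/\delta_k\le4/m$. Variation of constants now gives (11).

Just after the turn at $t(g)$, both $\psi_k$ and $\psi_0$ lie in $[-2,\varepsilon-\eta/4]\subset[-\pi,-\eta/8]$. The claims about the exit follow from the properties of a straight run. ∎

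**Lemma 6.** *Let $P_k$ be a left pursuer and $D=D_k$. At all times, $0<\psi_k\le\pi$ and*
$$\delta_k\ge c\,\alpha(x)^2x,\qquad\text{where }x=\max\{d,mD\}. \tag{13}$$
*There is a time $t_k$ in the approach, with $d(t_k)\ge mD$, after which*
$$\psi_k\ge\eta/2,\qquad \delta_k\le C\big(D^2+\alpha(D)^2D\big). \tag{14}$$

*Proof.* At the start of the approach, $D/K\le\gamma_k\le1/4$ and
$$Y_k-Y_0=\sqrt{\delta_k}\Big(\sin\frac{\psi_k}2-\sin\frac\alpha2\Big)+\big(\sqrt{\delta_k}-\sqrt d\big)\sin\frac\alpha2\ge cD-C\varepsilon D>0 .$$
If $\psi_k\ge\eta$ already, let $t_k$ be this moment. Otherwise, consider the maximal initial part of the approach on which
$$\psi_k<\eta,\qquad w_k^x<-mD,\qquad \gamma_k>0,\qquad \delta_k>0.$$
On this interval $0\le\omega_k\le2\eta$, so
$$(\delta_k-d)\cos(\gamma_k/2)=w_k'e(\omega_k)\le-mD+2\eta KD=-0.9\,mD .$$
Thus $\delta_k<d$ and $X_k<X_0$. None of the last three defining inequalities can fail at the end of the interval:

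- By (5), $Y_k-Y_0$ is nondecreasing, so $\delta_k\ge Y_0^2>0$.
- By (10), $\dot w_k^y\le0$ and $\dot w_k^x\le\tan(2\eta)|\dot w_k^y|$. Hence $w_k^x$ grows by at most $2KD\tan(2\eta)<mD/4$, and (9) gives $w_k^x\le-\frac54mD$.
- At $\gamma_k=0$ one would have $\dot\gamma_k=(1/\delta_k-1/d)\sin\alpha>0$.

Furthermore, $P_k$ has a larger abscissa than $E$, so $d\ge|w_k^x|\ge mD\ge2g$. The interval therefore ends before the approach does, at a time $t_k$ with $\psi_k(t_k)=\eta$ and $d(t_k)\ge mD$.

Up to $t_k$ one has $Y_k^2\ge Y_0^2\ge c\alpha(d)^2d$. Since $\alpha(x)^2x$ is increasing in $x$, Lemma 4 applied at $t_k$ gives (13) and the bounds on $\psi_k$.

It remains to bound $\delta_k$ from above. At $t_k$ one has $\eta/2\le\gamma_k\le1/4$ and $d\sin\gamma_k\le\|w_k\|$, so $d(t_k)\le CD$. Put $z_k=X_k+\mathrm iY_k$. Then $|z_k^2-z_0^2|=\|w_k\|$. Both $z_k$ and $z_0$ lie in the first quadrant, so $|z_k+z_0|\ge\sqrt d$ and $|z_k-z_0|\le KD/\sqrt d$. By (5) and (8),
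$$Y_k(t_k)\le Y_0(t_k)+CD+\int_{mD}^\infty\frac{\alpha(x)}x\,\frac{KD}{\sqrt x}\,dx\le C\big(D+\alpha(D)\sqrt D\big).$$
After $t_k$, $Y_k$ is nonincreasing and $\delta_k\le Y_k^2/\sin^2(\eta/4)$. This proves (14). ∎

#### The evader stays surrounded

**Lemma 7.** *For a suitable fixed $\varepsilon$ and all large $p$, the following hold.*

a) *There is a constant $s_0>0$ such that $L\le C$ from the start of the approach until time $t(g)+s_0$.*

b) *At time $t(x)$, with $g\le x\le g^{1/3}$, one has $L\le Cx/\alpha(x)$.*

c) *At time $t(g)+s$, with $0\le s\le\sqrt g$, one has $L\le C(s+g)^2/g$.*

*Proof.* In each case we exhibit pursuers to which Lemma 2 ii) applies.

a) Choose outer pursuers $A$ and $B$ whose bearings at the start of the approach lie in $[0.7\pi,0.8\pi]$ and $[1.2\pi,1.3\pi]$. By Lemma 4, $\beta_A\ge0.6\pi$ and $\beta_B\le1.4\pi$ during the approach. By (4) and (8), both bearings satisfy $|\dot\beta|\le C(|\beta-\pi|+4\varepsilon)$. The approach lasts at most one time unit, so
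$$|\beta-\pi|\ge0.2\pi\exp(-C)-4\varepsilon.$$
Hence there is a constant $\mu\in(0,0.1)$ such that, for small $\varepsilon$, $\beta_A\le\pi-3\mu$ and $\beta_B\ge\pi+3\mu$.

By Lemma 5, a right pursuer $V$ with $D_V$ close to a sufficiently small constant has $|\beta_V|\le\mu$ during the approach. The three gaps between $V,A,B$ are then at most $\pi-2\mu$. The distances of these pursuers stay in $[c,1]$ forever, so their bearings change at a bounded rate. The gaps therefore remain at most $\pi-\mu$ for a further constant time $s_0$.

b) Write $a=\alpha(x)$. For large $p$, the assumption $x\le g^{1/3}$ implies $x\le a^2$.

Choose a left pursuer $U$ with $2x/m\le D_U\le Cx$. Then $t_U\le t(2x)$. On $[t(2x),t(x)]$, by (14), one has $\delta_U\le Ca^2x$ and $\zeta:=\pi-\psi_U\in[0,\pi-\eta/2]$. Thus
$$\dot\zeta=-\frac{\sin\zeta}{\delta_U}+\dot\theta\le-\frac{c\,\zeta}{a^2x}+\frac ax .$$
The interval has length at least $x/2$, so at time $t(x)$
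$$\zeta\le\pi\exp(-c/a^2)+Ca^3\le a/4,$$
provided that $\varepsilon$ is small.

Choose a right pursuer $V$ with $1024x/m\le D_V\le Cx$, so that $\delta_V\ge512x$. On $[t(256x),t(x)]$, an interval of length at most $256x$, Lemma 5 gives $-2\le\psi_V\le\alpha(d)\le a$. Since $\alpha(256x)=a/2$, the heading increases by at least $3a/2$ on this interval, by (8). Therefore (4) gives
$$\psi_V(t(x))\le\frac a2+256x\,\frac a{512x}-\frac{3a}2=-\frac a2 .$$
At time $t(x)$ we thus have
$$\psi_V\in[-2,-a/2],\qquad \psi_0=a,\qquad \psi_U\in[\pi-a/4,\pi].$$
The three gaps are at most $\pi-a/4$, and the distances are at most $Cx$ by (6). This proves b).

**From here on $\varepsilon$ is fixed, and constants may depend on it.**

c) During the exit, every left pursuer has $\psi\in[\eta/2,\pi]$ and every right pursuer has $\psi\in[-\pi,-\eta/8]$.

Let $U_0,V_0$ be the pursuers chosen in b) for $x=g$. The rear gap $\beta_{V_0}+2\pi-\beta_{U_0}$ is at most $\pi-\varepsilon/4$ at time $t(g)$. By (4), it is nonnegative and nonincreasing during the exit.

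To close the front gap, put $q=(1+s/g)^{8/7}$. Then $s\le gq^{7/8}$ and $1\le q\le Cg^{-4/7}$. We choose large constants $M_1,M_2,M_3$, in this order. The scales used below are $O(g^{1/7})$, so the required pursuers and times exist for large $p$.

Take a right pursuer $V$ with $M_1gq\le D_V\le CM_1gq$. Since $D_V=O(g^{3/7})$, one has $\sqrt{D_V}=o(\alpha(D_V))$ as $p\to\infty$, uniformly in $s$. By (11) and (6),
$$\beta_V(t(g))\ge cM_1^{-1/8}q^{-1/8}.$$
During the next $s$ time units, this bearing changes by at most $Cs/D_V\le CM_1^{-1}q^{-1/8}$. For large $M_1$ it follows that
$$\beta_V(t(g)+s)\ge3\nu,\qquad\text{where }\nu=c_1q^{-1/8}$$
and $c_1>0$ is a constant.

Let $x=M_2gq$, with $M_2$ so large that $4\alpha(x)\le\nu$. Take a left pursuer $U$ with $M_3gq^{3/2}\le D_U\le CM_3gq^{3/2}$. At time $t(x)$ one has $\beta_U\le\pi+\theta\le\pi+\nu$. By (13), $\delta_U\ge cM_3^{3/4}gq^{9/8}$ at all times. The time from $t(x)$ to $t(g)+s$ is at most $(M_2+1)gq$, and $|\dot\beta_U|\le1/\delta_U$. For large $M_3$, therefore,
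$$\beta_U(t(g)+s)\le\pi+2\nu .$$
So the front gap $\beta_U-\beta_V$ lies in $[0,\pi-\nu]$.

Now consider the list $\beta_V,\ \beta_U,\ \beta_{U_0},\ \beta_{V_0}+2\pi$. Its other two gaps join pursuers on the same side of the heading, so they are at most $\pi-\eta/8$ in absolute value. By (6), all four distances are at most $Cgq^{3/2}$. Hence
$$L\le Cgq^{13/8}\le Cgq^{7/4}=C(s+g)^2/g. \qquad ∎$$

#### Completion of the proof

By Lemmas 4–6, all distances are at least $cg$ at all times. Assume $r\le c_0g$ for a sufficiently small constant $c_0$. Since $g=m/(2p)$, this is a condition of the form $p\le c/r$. Then all distances exceed $2r$, and pure pursuit without switching never captures the evader.

We claim that, from the start of the approach until time $t(g)+s_0$,
$$E\in\mathcal D_{ij}\quad\Longrightarrow\quad\delta_i\delta_j\ge c\,gL, \tag{15}$$
where $c$ does not depend on $c_0$ once $c_0$ is small.

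At time $t(x)$ of the approach, every distance is at least $c\alpha(x)^2x$, so
$$\delta_i\delta_j\ge cg^2(x/g)^{3/2}.$$
If $x\ge g^{1/3}$, this is at least $cg$, and (15) follows from Lemma 7 a). If $x\le g^{1/3}$, Lemma 7 b) gives $gL\le Cg^2(x/g)^{9/8}$, and (15) follows again.

At time $t(g)+s$, every bearing makes an angle of at least $\eta/8$ with the heading. If $E\in\mathcal D_{ij}$ and $c_0$ is small, Lemma 1 gives $\angle P_iEP_j\ge\pi-\eta/16$. Hence the bearings of both $P_i$ and $P_j$ make an angle of at most $\pi-\eta/16$ with the heading. These angles are nondecreasing on a straight run, so the same bound has held since $t(g)$. By (4), $\dot\delta_i\le-c$ over that period, and thus $\delta_i(t(g))\ge cs$. By (5),
$$\delta_i(t(g)+s)\ge\sin^2(\eta/16)\,\delta_i(t(g))\ge cs.$$
The same holds for $j$. Together with $\delta_i,\delta_j\ge cg$, this gives
$$E\in\mathcal D_{ij}\quad\Longrightarrow\quad\delta_i\delta_j\ge c(s+g)^2\qquad\text{for all }s\ge0. \tag{16}$$
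Now (15) follows from Lemma 7 c) if $s\le\sqrt g$, and from Lemma 7 a) if $\sqrt g\le s\le s_0$.

By Lemma 2 i), a switch requires $\delta_i\delta_j\le\frac83rL\le\frac83c_0gL$. For small $c_0$ this contradicts (15). So a switch can occur only during the preparation or after time $t(g)+s_0$. In the first case $\delta_i\delta_j\ge1/4$, and in the second $\delta_i\delta_j\ge cs_0^2$ by (16). In both cases Lemma 2 i) gives $T_{ij}\ge c/r$.

The evader follows the constructed trajectory until the switch, and then runs to $H_{ij}$. By Proposition 1 ii), it survives for a time of at least $c/r$. Restoring the scale gives $T_{\rm PP}\ge cR^2/r$. ∎
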